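# Optimal Recommendation of Rare Hits When Costs Are Private

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform learns whether a product is good by persuading consumers to try it, but it does not know what trying costs each of them. I solve the platform's problem in the limit in which good products are rare and the market is proportionately large. Quality is binary, and costs may have any distribution $F$ with $F(c)/c\to0$ as $c\to0$. Reviews may follow any process that satisfies a learnability condition, and the platform's initial research must sometimes prove that a product is good. The platform may elicit costs and randomize in secret. In the limit, it can do no better than to post a price, paid in bad recommendations per good one, and to spend the proceeds on a sequential test. The optimal price is nonincreasing over time and never exceeds the monopoly price. Full transparency, in the same limit, gains nothing from reviews. If instead costs have a nonincreasing density, transparency incurs at most twice the regret of any mechanism, for every prior, review process and horizon. The factor two is sharp.

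## 1 Introduction

A new film, book or restaurant is usually not a hit, and somebody has to try it to find out. A platform that collects reviews would like its users to do the trying. Che and Hörner (2013, 2018) show how it can make them do so without money. It mixes recommendations of untested products, or "spam," with recommendations of products known to be good, and keeps the mixture just worth following.

How much spam a user tolerates depends on his cost of trying, which the platform rarely knows. This makes the problem much harder. More spam drives some users away. The platform could screen users with menus. It could also randomize secretly over testing paths, so that its state becomes a whole distribution of beliefs. Che and Hörner (2013, Section 5 and Appendix) solve the case of uniform costs and conclusive good news, and find that full transparency is optimal. They also note that the feasible set is hard to compute even with two testing paths. Two questions remain. Does private information generally make spam useless? If not, what should the platform do?

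This paper answers the second question for rare hits, where the cold start is most severe. A consumer with cost $c$ gains $1-c$ from a hit and loses $c$ from a dud. He is therefore willing to pay $(1-c)/c$ duds per hit. A platform that can identify hits is a monopolist, and it is paid in trials of duds. Those trials are what it needs in order to identify more hits.

The main result (Proposition 1) shows that this description becomes exact when hits are rare and the market is large. It requires that few consumers have negligible costs, that reviews can identify a hit, and that initial research sometimes does so. The problem over all dynamic mechanisms then reduces to a growth model with one state variable. Costs enter only through a demand curve. Reviews enter only through the tradeoff between the length and the power of a sequential test. Two messages suffice, and eliciting costs adds nothing. Proposition 2 solves the growth model. Proposition 3 shows that pure good news and pure bad news are the two extremes among stationary review processes with the same initial productivity.

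The answer to the first question depends on the lower tail of the cost distribution. If $F(c)/c\to0$, the regret of transparency can exceed the optimal regret by any factor (Proposition 4). If $F$ is continuous and $F(c)/c$ has a positive finite limit, the factor is bounded. For nonincreasing densities it is at most two (Proposition 5). These last bounds require no limit.

Two restrictions should be kept in mind. I do not find the exact optimum at a fixed prior. I also replace Che and Hörner's steady flow of free information by an initial investigation, so my results do not contain theirs.

The problem of incentivizing exploration is due to Che and Hörner and to Kremer, Mansour and Perry (2014). The closest later work is Lyu (2024), who allows general signals and derives optimal recommendation thresholds; screening is not his focus. Immorlica, Mao, Slivkins and Wu (2019) allow private types and study which actions can eventually be explored. Raghavan, Slivkins, Vaughan and Wu (2020) show that greedy behavior is optimal up to polylogarithmic factors in smoothed linear bandits. Their comparison of the data collected by two policies is a precursor of Proposition 5.

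Several ingredients are borrowed. Lemma 1 is the envelope argument of Myerson (1981) and Riley and Zeckhauser (1983), whose counterpart for static persuasion is in Kolotilin, Mylovanov, Zapechelnyuk and Li (2017). Hiding a trial at a random date follows Mansour, Slivkins and Syrgkanis (2020). Sellke and Slivkins (2021) exploit the compounding of exploration. One-sided sequential tests go back to Wald (1947) and Robbins (1970), and Lemma 3 uses a lattice argument in the manner of Topkis (1978).

## 2 Model

A product is either a hit ($\theta=1$) or a dud ($\theta=0$). The prior odds of a hit are $\varepsilon>0$, so its prior probability is $\pi=\varepsilon/(1+\varepsilon)$. Write $P_\theta$ and $E_\theta$ for probability and expectation given $\theta$.

Time is continuous. Short-lived consumers arrive at flow rate $1/\varepsilon$. For fixed $\varepsilon$ this is a choice of units. As $\varepsilon\to0$, it means that hits become rare and the market grows in proportion. A consumer gets $\theta-c$ if he consumes and $0$ otherwise. His cost $c\in(0,1)$ is private, independent of $\theta$, and distributed according to $F$. He knows the date, but observes nothing about other consumers.

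A benevolent designer observes reviews. Her evidence after cumulative consumption $a$ is $\mathcal G_a$, where $(\mathcal G_a)_{a\ge0}$ is a right-continuous filtration. The laws $P_0$ and $P_1$ of the evidence do not depend on $\varepsilon$. Reviews need not be independent or stationary. The initial information $\mathcal G_0$ includes her own research and a private randomization device, from which further independent draws can be split off as needed.

The designer commits to a *mechanism*. At date $t$, a consumer who reports $c$ is told to consume with probability $x_t(c)$. Consumption per head and cumulative consumption are

$$X_t=\int x_t(c)\,dF(c),\qquad A_t=\frac1\varepsilon\int_0^tX_u\,du .$$

The process $x$ is jointly measurable, each $A_t$ is a stopping time of $(\mathcal G_a)$, and $x_t$ is $\mathcal G_{A_t}$-measurable. Reporting truthfully and obeying must be optimal for every consumer. By the revelation principle, this covers arbitrary messages, menus and secret randomization.

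Define

$$g_t(c)=E_1x_t(c),\qquad b_t(c)=\frac{E_0x_t(c)}{\varepsilon},\qquad n_t=E_0A_t .$$

Thus $n_t$ is the expected amount of testing that a dud has received. Flow welfare per head, divided by $\pi$, and the rate of testing are

$$W_t=\int\big[(1-c)g_t(c)-c\,b_t(c)\big]dF(c),\qquad \dot n_t=\int b_t(c)\,dF(c).$$

The value of a mechanism is $\int_0^\infty e^{-rt}W_t\,dt$, where $r>0$. Three regimes will be compared.

- **Second best.** The supremum of the value over all mechanisms is $V_\varepsilon$.
- **Full transparency.** Consumers are told the designer's posterior $p_t$ and best respond to it.
- **Known quality.** If $\theta$ were public, flow welfare would be $m:=\int(1-c)\,dF$. I call $m-W_t$ the flow *regret*.

## 3 Optimal Recommendation Policy

### 3.1 Spam as a price

Suppose a recommendation comes with $s$ duds per hit. A consumer follows it if his willingness to pay, $w(c):=(1-c)/c$, is at least $s$. Demand, revenue and consumer surplus at this price are

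$$D(s)=F\Big(\frac1{1+s}\Big),\qquad R(s)=sD(s),\qquad U(s)=\int(1-c-sc)^+\,dF(c).$$

Revenue is measured in trials of duds. Surplus is continuous and nonincreasing, with $U(0)=m$ and $U(\infty)=0$.

At any date, a mechanism does no better than a lottery over posted prices.

**Lemma 1.** *For every mechanism and date $t$, there is a measure $\nu_t$ on $[0,\infty)$, of mass at most one, such that*

$$W_t=\int U\,d\nu_t,\qquad b_t(c)\le\int_{[0,w(c)]}s\,\nu_t(ds),\qquad \int b_t\,dF\le\int R\,d\nu_t. \tag{1}$$

*Moreover, let $y,\bar s\ge0$. If $g_t(c)\le y$ whenever $b_t(c)\le\bar s+1$, then $\nu_t[0,\bar s]\le y$.*

*Proof.* Let $v(w)=\max\{0,\sup_c[g_t(c)w-b_t(c)]\}$. This function is convex, vanishes at $0$, and has slopes in $[0,1]$. Hence $v(w)=\int(w-s)^+\nu_t(ds)$ for a measure of mass at most one.

A consumer can misreport or abstain. Incentive compatibility therefore gives $g_t(c)w(c)-b_t(c)=v(w(c))$. Multiplying by $c$ and integrating yields the formula for $W_t$. Also, $g_t(c)$ is a subgradient of $v$ at $w(c)$, so $g_t(c)\le\nu_t[0,w(c)]$. Substituting this into $b_t=g_tw-v(w)$ gives the second claim in (1), and integration gives the third.

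Finally, options with $b_t(c)>\bar s+1$ are worse than abstaining when $w\le\bar s+1$. Under the last hypothesis, $v$ thus has slope at most $y$ on $[0,\bar s+1]$. ∎

**Assumption 1.** $F(c)/c\to0$ as $c\to0$.

Equivalently, revenue vanishes as the price grows. This holds for a single cost, for finitely many costs, and for any density that tends to zero at zero. It fails for the uniform distribution on $(0,1)$, which is covered in Section 4.

### 3.2 What testing buys

A *plan* is a stopping time $\tau$ of $(\mathcal G_a)$ with $E_0\tau<\infty$. It says when to abandon the product. Its *cost* and *yield* are

$$n(\tau)=E_0\tau,\qquad y(\tau)=P_1(\tau=\infty).$$

The cost is the expected testing spent on a dud. The yield is the probability that a hit is never abandoned. The *testing frontier* is

$$Y(n)=\sup\{y(\tau):n(\tau)\le n\}.$$

It is nondecreasing, and it is concave because plans can be mixed. It does not depend on the prior or on preferences.

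**Assumption 2.** $0<Y(0)<1$, $Y(\infty)=1$, and $Y$ is Lipschitz.

The first condition says that initial research sometimes, but not always, proves that a hit is a hit. The second says that enough testing finds almost every hit. The third says that a little testing achieves only a little. Examples are in Section 3.4. Primes below denote right derivatives.

### 3.3 The second-best policy

Consider a designer who has spent $n$ on testing and so recognizes a fraction $Y(n)$ of hits. She sells them at price $s$ and reinvests the revenue. Her problem is

$$J(n)=\sup_{(s_t)}\int_0^\infty e^{-rt}\,Y(n_t)U(s_t)\,dt\quad\text{subject to}\quad \dot n_t=Y(n_t)R(s_t),\quad n_0=n. \tag{2}$$

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\lim_{\varepsilon\to0}V_\varepsilon=J(0).$$

*The limit is attained by a family of mechanisms that do not elicit costs and that send one of two messages, the same to all consumers who arrive at a given date.*

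The two messages are a recommendation and silence. A product that has survived long enough testing is recommended for the rest of the policy's horizon. Any other product waits for a secret random date. It is then recommended to everyone until it either survives or fails the current plan. After a failure it waits again, and may be retried under a more lenient plan. The frequency of trials is set so that recommendations carry approximately the desired number of duds per hit.

Three facts explain why nothing better is possible. First, when hits are rare, a message that persuades a non-negligible share of consumers must almost never be sent for a dud. It is then a test of vanishing size, and its power is asymptotically at most $Y(n_t)$. Second, near-optimal plans of different costs can be nested. Testing efficiently today therefore does not conflict with testing efficiently tomorrow. Third, in a large market a single trial ends quickly. Almost no testing is tied up in trials that are still running.

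To solve (2), define

$$\Pi(\lambda)=\max_{s\ge0}\{U(s)+\lambda R(s)\},\qquad \lambda_*=\inf_{s:\,R(s)>0}\frac{m-U(s)}{R(s)} .$$

The number $\lambda_*$ is the least surplus that must be sacrificed per unit of testing.

**Proposition 2.** *Under Assumptions 1 and 2, $\lambda_*>0$, and the threshold*

$$n^*=\inf\{n\ge0:\ mY'(n)\le r\lambda_*\}$$

*is finite. The function $J$ is concave and satisfies*

$$rJ(n)=Y(n)\,\Pi(J'(n))\quad\text{for all }n,\qquad J(n)=mY(n)/r\quad\text{for }n\ge n^*. \tag{3}$$

*Problem (2), started at $0$, has a solution with the following properties.*

*(i) While $n_t<n^*$, the price maximizes $U(s)+J'(n_t)R(s)$ and yields positive revenue.*

*(ii) Both $s_t$ and $R(s_t)$ are nonincreasing in $t$. The price never exceeds the smallest maximizer of $R$.*

*(iii) Testing $n_t$ converges to $n^*$. If it reaches $n^*$, the price is zero from then on.*

The designer thus prices as in Ramsey (1927) and saves as in Ramsey (1928). When she knows little, revenue is valuable and the price is high. High-cost consumers may then ignore her recommendations. As she learns, recommendations become more reliable, and consumers begin to follow them in order of cost.

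With a single cost $c$, we have $\lambda_*=c$. The price is $(1-c)/c$, which leaves consumers no surplus, until $(1-c)Y'(n)/r$ falls to $c$. Testing accelerates and then stops abruptly. This is the pattern that Che and Hörner find under good news.

### 3.4 Good news, bad news and the cases between

Suppose initial research proves a hit to be one with probability $y_0\in(0,1)$, and otherwise reports nothing. Suppose reviews are independent of this research given $\theta$. Then

$$Y=y_0+(1-y_0)Y^\circ,$$

where $Y^\circ$ is the frontier of the reviews alone. Call reviews *stationary* if, given $\theta$, they form a Lévy process in cumulative consumption. Let $\kappa=\sup_{n>0}Y^\circ(n)/n$ be their initial productivity.

**Proposition 3.** *If reviews are stationary and $0<\kappa<\infty$, then Assumption 2 holds and*

$$1-e^{-\kappa n}\le Y^\circ(n)\le\min\{1,\kappa n\}. \tag{4}$$

*The lower bound is attained by conclusive good news arriving at rate $\kappa$. It is also attained by Brownian reviews with signal-to-noise ratio $\sqrt{2\kappa}$. The upper bound is attained by conclusive bad news arriving at rate $\kappa$. Every informative compound Poisson review process has $0<\kappa<\infty$.*

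A higher frontier raises $J$. The limiting second-best value therefore lies between its values under pure good news and pure bad news. For Brownian reviews, the limiting value and price path are exactly those of the good-news model.

For an example, let $F(c)=c^2$, and let $q=1/(1+s)$ be the probability that a recommended product is a hit. Then $U=q^2/3$, $R=q(1-q)$ and $\lambda_*=2/3$. While testing continues,

$$q_t=\frac{3J'(n_t)}{6J'(n_t)-2}.$$

Reliability starts above $1/2$ and rises to $1$. With Brownian reviews, the fraction of hits that are never found is $\min\{1-y_0,\,2r/\kappa\}$.

## 4 The Cost of Transparency

Under Assumption 1, private costs leave a great deal of room for spam.

**Proposition 4.** *Under Assumptions 1 and 2, the value of full transparency tends to $mY(0)/r$ as $\varepsilon\to0$. By contrast, $rJ(0)\to m$ as $r\to0$. The ratio of discounted regret under transparency to discounted regret under the second best is therefore unbounded over $(\varepsilon,r)$.*

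In the limit, a transparent platform delivers only the value of its own initial research. A patient platform that spams delivers almost the value of known quality.

The conclusion changes when enough consumers have small costs. The next result does not use Assumptions 1 and 2.

**Proposition 5.** *Let $F$ be continuous. Consider the claim that, for every prior, review process, mechanism and horizon $T$,*

$$\int_0^T(m-W_t^{FT})\,dt\le C\int_0^T(m-W_t)\,dt, \tag{5}$$

*where $W^{FT}$ is flow welfare under full transparency.*

*(i) If $F(c)/c$ has a positive finite limit at zero, (5) holds with a finite $C$ that depends only on $F$.*

*(ii) If $F$ has a nonincreasing density on $(0,1)$, (5) holds with $C=2$. No smaller constant works for all such $F$.*

Integrating (5) against $re^{-rT}dT$ gives the same bounds for discounted regret.

The reason is that a transparent platform eventually reads the same reviews as any other. It pays for each review with the regret that accrues while it waits for a volunteer. When volunteers are plentiful, this is not much more than the surplus another mechanism must destroy to obtain the review.

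## 5 Appendix

Proposition 2 is proved first, because the proof of Proposition 1 uses it.

**Proof of Proposition 2.** The function $R$ is upper semicontinuous and, by Assumption 1, vanishes at infinity. So $R$ is bounded, and the maximum defining $\Pi(\lambda)$ is attained on a compact set for each $\lambda\ge0$.

We have $m-U(s)=\int\min\{1-c,sc\}\,dF$ and $R(s)\le s$. Hence $(m-U)/R$ is bounded away from zero for small $s$. It is also bounded away from zero for other $s$, since $R$ is bounded. Thus $\lambda_*>0$. Since $Y'(n)\to0$, the threshold $n^*$ is finite. Note that $\Pi(\lambda)=m$ exactly when $0\le\lambda\le\lambda_*$.

*A relaxed problem.* Let $K$ be the closed convex hull of the rectangles $[0,R(s)]\times[0,U(s)]$, $s\ge0$. For now, let $J(n)$ be the supremum of $\int e^{-rt}W_t\,dt$ subject to

$$(\dot n_t,W_t)\in Y(n_t)K,\qquad n_0=n. \tag{6}$$

I will show that a price path attains this supremum, so that it agrees with (2).

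The set $K$ is convex and contains the origin, and $Y$ is concave. Averages of feasible paths are therefore feasible, and $J$ is concave.

Write $(\dot n_t,W_t)=Y(n_t)(k_t,k'_t)$ with $(k_t,k_t')\in K$, and let $\Psi(n)=\int_0^ndz/Y(z)$. Then $\Psi(n_t)=\Psi(n_0)+\int_0^tk_u\,du$. Under the same control, raising $n_0$ by $\delta$ raises every $n_t$ by between $0$ and $\delta/Y(0)$. So $J$ is nondecreasing and Lipschitz.

The state moves only to the right, at bounded speed. Dynamic programming over $[0,\Delta]$ thus gives

$$0=\Delta\Big[Y(n)\max_{(k,k')\in K}\{k'+J'(n)k\}-rJ(n)\Big]+o(\Delta).$$

This is the first equation in (3).

*The threshold.* Charging zero forever gives $J\ge mY/r$. Suppose equality holds at $n$. Then $\Pi(J'(n))=m$, and so

$$mY'(n)/r\le J'(n)\le\lambda_* .$$

Hence $n\ge n^*$.

Conversely, take any feasible path starting at $n\ge n^*$. Since $\Pi(\lambda_*)=m$,

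$$\frac{d}{dt}\frac{mY(n_t)}r\le\lambda_*\dot n_t\le mY(n_t)-W_t .$$

Multiplying by $e^{-rt}$ and integrating gives $J(n)\le mY(n)/r$. This proves the second equation in (3). It also shows that $\Pi(J'(n))>m$ for $n<n^*$, so every maximizing price at such $n$ has positive revenue.

*The price.* For $n<n^*$, let $s(n)$ be the largest maximizer of $U+J'(n)R$. Suppose $s$ and $\tilde s$ are maximizers for weights $\lambda>\tilde\lambda>\lambda_*$. The two optimality inequalities give $R(s)\ge R(\tilde s)$ and $U(s)\le U(\tilde s)$. Since $U$ is strictly decreasing on $\{D>0\}$, it follows that $s\ge\tilde s$. By concavity of $J$, both $s(n)$ and $R(s(n))$ are nonincreasing. A price with positive demand above a maximizer of $R$ gives less surplus and no more revenue, so it is never chosen.

Define $n_t$ by inverting

$$t=\int_{n_0}^{n_t}\frac{dz}{Y(z)R(s(z))},$$

and charge zero once $n_t\ge n^*$. The integrand is bounded on compact subsets of $[0,n^*)$. So $n_t\to n^*$ whenever $n_0\le n^*$. By (3), for almost every $t$,

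$$\frac d{dt}\big[e^{-rt}J(n_t)\big]=-e^{-rt}Y(n_t)U(s_t).$$

Integration shows that this price path attains $J(n_0)$. ∎

The proof of Proposition 1 needs two facts about sequential tests. Both use Assumption 2.

**Lemma 2.** *For every $\eta>0$ there is $\alpha>0$ with the following property. If $\tau$ is a plan and $x\in[0,1]$ is $\mathcal G_\tau$-measurable with $E_0x\le\alpha$, then $E_1x\le Y(n(\tau))+\eta$.*

*Proof.* Choose a plan $\sigma$ with $y(\sigma)\ge1-\eta/2$. Since $\sigma$ is $P_0$-integrable, there is $\alpha>0$ such that $P_0(B)\le\alpha$ implies $Y'(0)E_0[\sigma1_B]\le\eta/2$.

Let $B$ be the event that a fresh uniform draw is below $x$. Let $\tau'$ equal $\tau\vee\sigma$ on $B$, and $\tau$ otherwise. This is a plan. Its cost is at most $n(\tau)+E_0[\sigma1_B]$, and its yield is at least $E_1x-\eta/2$. Hence

$$E_1x-\eta/2\le Y(n(\tau'))\le Y(n(\tau))+\eta/2 .\qquad∎$$

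**Lemma 3.** *For every $N<\infty$ and $\xi>0$, there are plans $(\tau_n)_{0\le n\le N}$, pathwise nondecreasing in $n$, with $n(\tau_n)=n$ and $y(\tau_n)\ge(1-\xi)Y(n)$.*

*Proof.* Fix an integer $I$ and $\eta>0$. For $i=0,\dots,I$, put

$$\beta_i=(1-i/I)Y'(0),\qquad \Phi_i(\tau)=y(\tau)-\beta_in(\tau).$$

Choose a plan $\sigma_i$ within $\eta$ of maximizing $\Phi_i$. Since $\sup\Phi_0=Y(0)$, we can take $\sigma_0$ to have zero cost. Let $\zeta_i=\sigma_0\vee\dots\vee\sigma_i$.

Both cost and yield satisfy $\phi(\tau\vee\sigma)+\phi(\tau\wedge\sigma)=\phi(\tau)+\phi(\sigma)$. Since $\beta_i\le\beta_{i-1}$,

$$\Phi_i(\zeta_i)-\Phi_i(\sigma_i)=\Phi_i(\zeta_{i-1})-\Phi_i(\zeta_{i-1}\wedge\sigma_i)\ge\Phi_{i-1}(\zeta_{i-1})-\Phi_{i-1}(\zeta_{i-1}\wedge\sigma_i).$$

By induction, $\zeta_i$ is within $(i+1)\eta$ of maximizing $\Phi_i$. Put $\eta'=(I+1)\eta$.

Given $n$, let $i$ be the largest index with $n(\zeta_i)\le n$. If $i=I$, let $\tau_n=\zeta_I+n-n(\zeta_I)$, which has yield at least $1-\eta'$. Otherwise let $\tau_n$ mix $\zeta_i$ and $\zeta_{i+1}$ so that its cost is $n$. Using one fresh uniform draw for all $n$ makes the family nested. Near-optimality of $\zeta_{i+1}$ and of $\zeta_i$ gives, respectively,

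$$y(\tau_n)\ge y(\zeta_i)+\beta_{i+1}\big(n-n(\zeta_i)\big)-\eta',\qquad Y(n)\le y(\zeta_i)+\beta_i\big(n-n(\zeta_i)\big)+\eta' .$$

In all cases $Y(n)-y(\tau_n)\le Y'(0)N/I+2\eta'$. Choose $I$ large and then $\eta$ small, so that this is at most $\xi Y(0)$. ∎

**Proof of Proposition 1.**

*Step 1: No mechanism does better.* Fix $\eta>0$. Choose $\bar s$ such that $U,R\le\eta$ on $(\bar s,\infty)$. Take $\alpha$ from Lemma 2, and let $\varepsilon\le\alpha/(\bar s+1)$.

Consider any mechanism. If $b_t(c)\le\bar s+1$, then $E_0x_t(c)\le\alpha$. Lemma 2, applied to the plan $A_t$, gives $g_t(c)\le Y(n_t)+\eta$. By Lemma 1,

$$\nu_t[0,\bar s]\le Y(n_t)+\eta .$$

By (1), the nonnegative vector $(\dot n_t,W_t)$ is therefore dominated by a point of $(Y(n_t)+\eta)K+(\eta,\eta)$.

The set $K$ contains $(k_0,k_0)$ for some $k_0>0$. It also contains every nonnegative vector dominated by one of its points. Hence

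$$(\dot n_t,W_t)\in(1+\delta)Y(n_t)K,\qquad \delta:=\frac{\eta(1+1/k_0)}{Y(0)} .$$

The slowed path $\tilde n_u=n_{u/(1+\delta)}$, $\tilde W_u=W_{u/(1+\delta)}/(1+\delta)$ thus satisfies (6). Since $\tilde W\le m$,

$$\int_0^\infty e^{-rt}W_t\,dt=\int_0^\infty e^{-ru/(1+\delta)}\tilde W_u\,du\le J(0)+\frac{m\delta}{r}.$$

As $\eta$ is arbitrary, $\limsup_{\varepsilon\to0} V_\varepsilon\le J(0)$.

*Step 2: Construction.* Fix a horizon $T$, a stage length $\Delta=T/H$ with $H$ an integer, and $\xi\in(0,1)$. Let $s^j$ be the price at date $j\Delta$ in the solution from Proposition 2. Note that $D(s^j)\ge D(s^0)>0$. Define $n^0=0$ and

$$n^{j+1}=n^j+(1-\xi)^3\,Y(n^j)R(s^j)\Delta. \tag{7}$$

Lemma 3 gives nested plans $\tau^j=\tau_{n^j}$, for $j\le H$, which do not depend on $\varepsilon$. The event $\{\tau^0>0\}$ is known at date zero and is $P_0$-null. Reset all the plans to $\infty$ on that event. This preserves their nesting and costs, and does not lower their yields.

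Let $L=\xi\Delta D(s^0)/\varepsilon$. Call the product *certified* in stage $j$, which is the interval $[j\Delta,(j+1)\Delta)$, if $\tau^j>L$. The designer reads the evidence using a pointer, and ignores any evidence beyond it. At the start of stage $j$, the pointer of an uncertified product stands at $\tau^j$. She proceeds as follows.

- A certified product is recommended throughout the stage.
- For an uncertified product, she draws a fresh date uniformly from the first $(1-\xi)\Delta$ of the stage. From that date she recommends it and advances the pointer at speed $D(s^j)/\varepsilon$, until the pointer reaches $\tau^{j+1}\wedge L$.
- At all other times, including after $T$, she is silent.

A trial lasts at most $\varepsilon L/D(s^j)\le\xi\Delta$, so it ends within its stage. At its end she knows whether $\tau^{j+1}>L$. Certified products remain certified, because the plans are nested.

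*Step 3: Feasibility.* These rules determine the joint law of messages and quality. Let consumers best respond to that law. We must check that they generate the evidence that the pointer reads.

For $t$ in stage $j$, let $\hat g_t$ and $\varepsilon\hat b_t$ be the probabilities of a recommendation given a hit and given a dud. Then

$$\hat g_t\ge P_1(\tau^j=\infty)\ge(1-\xi)Y(n^j).$$

A dud is certified with probability

$$P_0(\tau^j>L)\le E_0\big[\tau^j1_{\{\tau^j>L\}}\big]/L=o(\varepsilon).$$

Its trial in stage $j$ has expected duration at most $\varepsilon(n^{j+1}-n^j)/D(s^j)$. The starting date is independent of this duration and has density $1/((1-\xi)\Delta)$. By (7), uniformly over the stage,

$$\hat b_t\le(1-\xi)^2Y(n^j)s^j+o(1),\qquad\text{so}\qquad \hat b_t/\hat g_t\le(1-\xi)s^j+o(1). \tag{8}$$

If $s^j=0$, then $\tau^{j+1}=\tau^j$ and the pointer does not move. If $s^j>0$, then $\hat b_t/\hat g_t<s^j$ for small $\varepsilon$. Every consumer with $w(c)\ge s^j$ then follows a recommendation. So consumption grows at least as fast as the pointer, and the pointer never exceeds $A_t$.

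The pointer's position at $t$ is a stopping time. The variable $A_t$ is at least that position, and is determined by the evidence up to it. So $A_t$ is a stopping time too. The messages and best responses therefore define a mechanism.

*Step 4: Value.* A consumer can always choose to consume only after a recommendation, or not at all. So $W_t\ge\hat g_tU(\hat b_t/\hat g_t)$ before $T$, and $W_t\ge0$ afterward. By (8) and continuity of $U$, the lower limit of the value as $\varepsilon\to0$ is at least

$$(1-\xi)\sum_{j<H}Y(n^j)U(s^j)\int_{j\Delta}^{(j+1)\Delta}e^{-rt}dt. \tag{9}$$

The function $Y$ is Lipschitz, and $R(s_t)$ and $U(s_t)$ are bounded and monotone in $t$. As $\Delta,\xi\to0$, the Euler scheme (7) therefore converges uniformly on $[0,T]$ to the optimal path. The sum (9) converges to $\int_0^Te^{-rt}Y(n_t)U(s_t)\,dt$, which tends to $J(0)$ as $T\to\infty$. A diagonal choice of $(T,\Delta,\xi)$ gives the required family. ∎

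**Proof of Proposition 3.** The upper bound in (4) follows from the definition of $\kappa$. By concavity, $Z:=1-Y^\circ$ satisfies $Z(n)=1-\kappa n+o(n)$.

When one plan stops, a second can be run on the subsequent reviews. By the strong Markov property, costs add and failure probabilities multiply. So $Z(n+n')\le Z(n)Z(n')$, and

$$Z(n)\le Z(n/i)^i\to e^{-\kappa n}\quad\text{as }i\to\infty .$$

This proves (4), and Assumption 2 follows.

Conditional on its randomization, a plan for Poisson reviews has a deadline $u\in[0,\infty]$ at which it stops if no review has arrived. Under good news, the cost is $u$ and the best yield is $1-e^{-\kappa u}$. This is concave, so mixing does not help. Under bad news, the yield is zero unless $u=\infty$. In that case the yield is one and the least cost is $1/\kappa$. Mixing gives $\min\{1,\kappa n\}$.

For Brownian reviews, the likelihood ratio $\ell_a$ of $P_1$ to $P_0$ has a logarithm with drift $-\kappa$ under $P_0$. For any plan, Jensen's inequality and Wald's identity give

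$$P_1(\tau<\infty)=E_0\ell_\tau\ge\exp(E_0\log\ell_\tau)=e^{-\kappa n(\tau)} .$$

Equality holds when $\tau$ is the first passage of $\ell$ to a level below one.

Finally, take compound Poisson reviews that arrive at rate at most $\Lambda$ in both states. A plan with deadline $u$ costs at least $(1-e^{-\Lambda u})/\Lambda$ and yields at most $1-e^{-\Lambda u}$. So $\kappa\le\Lambda$. If reviews are informative, $E_0\sqrt{\ell_a}$ decays exponentially in $a$. Stopping when $\ell_a\le1/2$ then has finite cost and yield at least $1/2$. So $\kappa>0$. ∎

**Proof of Proposition 4.** Under transparency, let $S_t=(1-p_t)/p_t$ be the posterior number of duds per hit. Bayes' rule gives

$$W_t=E_1U(S_t),\qquad \dot n_t\le E_1R(S_t).$$

If $\tau$ is a plan of zero cost, the event $\{\tau>0\}$ proves at date zero that the product is a hit. So $P_1(S_t=0)\ge Y(0)$.

Choose $\eta,\bar s,\varepsilon$ as in Step 1 of the proof of Proposition 1. Bayes' rule gives $P_0(S_t\le\bar s)\le\varepsilon\bar s$. Lemma 2 then gives $P_1(S_t\le\bar s)\le Y(n_t)+\eta$. Since $R(0)=0$,

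$$\dot n_t\le(\max R)\big(Y'(0)n_t+\eta\big)+\eta,\qquad mY(0)\le W_t\le m\big(Y(n_t)+\eta\big)+\eta .$$

As $\eta$ is arbitrary, Gronwall's inequality shows that $n_t\to0$ for each $t$ as $\varepsilon\to0$. Hence $W_t\to mY(0)$, and dominated convergence gives the first claim.

For the second, fix $N$. In (2), charge a price with positive revenue until $n_t=N$, and zero afterward. This shows that $\liminf_{r\to0}rJ(0)\ge mY(N)$. Let $N\to\infty$, and note that $rJ\le m$. The last claim follows because $Y(0)<1$. ∎

**Proof of Proposition 5.** Expectations are now under the prior. Under either hypothesis, $F(p)>0$ for $p>0$. For a belief $p$ and a consumption rule $x(\cdot)$, define

$$\Gamma(p,x)=\int\big[(1-p)c\,x(c)+p(1-c)(1-x(c))\big]dF(c),\qquad G(p)=\min_x\Gamma(p,x).$$

Then $\pi(m-W_t)=E\,\Gamma(p_t,x_t)$. Under transparency this equals $E\,G(p_t^{FT})$. The function $G$ is concave and vanishes at $0$ and $1$. For $q=1/(1+s)\in(0,1)$,

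$$G(q)=q\,(m-U(s)),\qquad h(q):=\frac{G(q)}{(1-q)F(q)}=\frac{m-U(s)}{R(s)}. \tag{10}$$

*Step 1: A dynamic comparison.* I claim that every mechanism satisfies

$$\pi\int_0^T(m-W^{FT}_t)\,dt\le\int_0^TE\Big[G(p_t)\max\Big\{1,\frac{X_t}{F(p_t)}\Big\}\Big]dt. \tag{11}$$

Products containing $G(0)$ are read as zero.

Let $M_a=P(\theta=1\mid\mathcal G_a)$. Then $G(M_a)$ is a bounded supermartingale. Run the mechanism and transparency on the same evidence, and put $N=A_T$. Under transparency, cumulative consumption reaches $N$ at the date

$$\sigma=\varepsilon\int_0^N\frac{da}{F(M_a)}=\int_0^T\frac{X_t}{F(p_t)}\,dt,$$

which may be infinite; here $0/0=0$. Changing variables, the regret that transparency accrues before $\sigma$ is at most

$$\varepsilon\int_0^N\frac{G(M_a)}{F(M_a)}\,da=\int_0^TG(p_t)\frac{X_t}{F(p_t)}\,dt .$$

The date $\sigma$ is $\mathcal G_N$-measurable. By optional sampling, expected regret between $\sigma$ and $T$ is at most

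$$E\big[(T-\sigma)^+G(M_N)\big]\le\int_0^TE\Big[\Big(1-\frac{X_t}{F(p_t)}\Big)^+G(M_N)\Big]dt\le\int_0^TE\Big[\Big(1-\frac{X_t}{F(p_t)}\Big)^+G(p_t)\Big]dt .$$

The last inequality uses optional sampling again, since $A_t\le N$. Adding the two bounds proves (11).

*Step 2: Part (i).* The function

$$\frac{G(q)}{1-q}=\int\min\Big\{c,\frac{q(1-c)}{1-q}\Big\}\,dF(c)$$

is positive, nondecreasing and bounded on $(0,1)$, and is asymptotic to $mq$ at zero. Hence $0<\inf h\le\sup h<\infty$. By (1) and (10),

$$E[(1-p_t)X_t]=\pi\int b_t\,dF\le\frac{\pi(m-W_t)}{\inf h}.$$

The expression inside the expectation in (11) is at most $\Gamma(p_t,x_t)+(\sup h)(1-p_t)X_t$. So (5) holds with $C=1+\sup h/\inf h$.

*Step 3: The factor two.* Let $f$ be the nonincreasing density. On $\{f>0\}$, define

$$\psi(c)=\frac{1}{f(c)(1-c)^2}\int_c^1(1-u)f(u)\,du\ \in[0,\tfrac12].$$

Differentiating $G(q)/(1-q)$ shows that

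$$\int_0^q\psi\,dF=\frac{G(q)}{1-q}=h(q)F(q). \tag{12}$$

Take $z\le c$ in $\{f>0\}$, and let $\omega=(1-c)^2/(1-z)^2$. Split the integral defining $\psi(z)$ at $c$. Monotonicity of $f$ gives

$$\psi(z)\le\tfrac12(1-\omega)+\omega\,\psi(c)\le c+\psi(c). \tag{13}$$

Now fix $p\in(0,1)$ and a rule $x$ with $X:=\int x\,dF\ge F(p)$. Let $\bar\psi$ be the supremum of $\psi$ over $(0,p]\cap\{f>0\}$. By (12), $\bar\psi\ge h(p)$. By (13), $c+\psi(c)\ge\bar\psi$ for $c\ge p$. Hence

$$\int(c+\psi)\,x\,dF\ \ge\ \bar\psi X-\int_0^p(\bar\psi-\psi)\,dF\ =\ h(p)X+\big(\bar\psi-h(p)\big)\big(X-F(p)\big)\ \ge\ h(p)X .$$

Multiplying by $1-p$ gives

$$G(p)\max\Big\{1,\frac X{F(p)}\Big\}\le\Gamma(p,x)+(1-p)\int\psi\,x\,dF. \tag{14}$$

If $X<F(p)$ or $p\in\{0,1\}$, then (14) holds simply because $G\le\Gamma$.

At $(p_t,x_t)$, the last term of (14) has expectation $\pi\int\psi\,b_t\,dF$. By (1), (12) and (10),

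$$\int\psi\,b_t\,dF\le\int s\Big(\int_0^{1/(1+s)}\psi\,dF\Big)\nu_t(ds)=\int(m-U)\,d\nu_t\le m-W_t .$$

So the right side of (14) has expectation at most $2\pi(m-W_t)$. Together with (11), this proves (5) with $C=2$.

*Step 4: Sharpness.* Let $F$ be uniform on $(0,\bar c)$, with $\bar c<1$, and let $\pi=\bar c$. Initial research either proves that the product is a hit or lowers the belief to $p\in(0,\bar c)$. The second outcome has probability $(1-\bar c)/(1-p)$. Reviews reveal $\theta$ when cumulative consumption reaches an independent exponential level with mean one.

Over an infinite horizon, transparency has total regret $\pi\int(m-W^{FT}_t)\,dt=\varepsilon(1-\bar c)h(p)$. Consider instead the mechanism that withholds the research and discloses only the reviews. Its total regret is $\varepsilon(1-\bar c)h(\bar c)$.

Here $h(\bar c)=\bar c/2$, while $h(p)\to\bar c(1-\bar c/2)$ as $p\to0$. The ratio of regrets thus approaches $2-\bar c$ as $T\to\infty$ and then $p\to0$. Letting $\bar c\to0$ completes the proof. ∎
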